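# A Short Proof That Iterative Exhaustive Waterfill Converges to an Upward Max-Min Fair Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several commodities share a network and each may use several paths, a fair allocation has to decide both how much each commodity sends and how it divides this amount among its paths. The Iterative Exhaustive Waterfill algorithm (IEWF) does so by filling the network repeatedly, each time with the proportions it obtained the time before. Danna et al. [2017] proved that, in a finite network with positive capacities and from any initial proportions, the flow on every path converges and the limit is upward max-min fair.

We give a short, self-contained proof of this theorem with no added assumptions. Convergence follows from one inequality on the sum of the $r$ smallest flow values. Fairness of the limit follows from a formula for the time at which a path closes. The same convergence criterion also handles the distributed dynamics of Danna et al., under their conditions on the steps and on the schedule.

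Additional Key Words and Phrases: Max-min fairness, multicommodity flow, waterfill, potential function

## 1. INTRODUCTION

A basic task in traffic engineering is to divide link capacities fairly among competing commodities. If every commodity has one path, water filling does this: all flows rise at a common rate, and each stops when its path meets a full link. The result is the max-min fair allocation [Bertsekas and Gallager 1992].

With several paths per commodity, the result depends on the *splits*, the proportions in which each commodity uses its paths. Danna, Hassidim, Kaplan, Kumar, Mansour, Raz, and Segalov [2017] proposed to fill the network, read new splits off the resulting flow, and start over. They called this algorithm *Iterative Exhaustive Waterfill* (IEWF). Their main theorem says that it converges to an *Upward Max-Min Fair* (UMMF) flow. In such a flow no commodity can send more along any of its paths, even after all larger commodities are removed.

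A proof of this theorem faces two obstacles.

1. A unit of flow added to one path may displace a unit on each of its edges, and the order of the commodities by value keeps changing. So it is not clear that the flows converge.
2. The outcome of an iteration is a discontinuous function of its splits. So it is not clear that a limit is a fixed point.

In this article we overcome each obstacle by directly comparing the input and the output of a single iteration.

### 1.1. Our Contribution

*1.1.1. Convergence.* We prove the theorem in full (Theorem 4.1), allowing zero splits, ties, and simultaneous saturations. The original proof interpolates between consecutive flows by hybrid flows that need not be feasible. It refines these into single-path changes that preserve the order of the commodities, and maps every decrease to an earlier increase of lower rank. We need neither the interpolation, the refinement, nor the map. We number the commodities once per iteration and bound the change in the sum of the $r$ smallest values (Lemma 4.3). These bounds telescope, and show that a bounded potential grows by at least the total amount added to paths (Lemma 3.2).

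*1.1.2. Fairness of the Limit.* The original proof runs an iteration from the limit splits and compares it with nearby iterations, by an induction over saturation events that tracks errors in times, flows, and splits. A case analysis then shows that the limit is an equilibrium, and a separate theorem shows that equilibria are UMMF. We replace all of this by Equation (3), which expresses the closing time of a path in terms of two consecutive flows. Taking the limit in this equation gives fairness in a few lines.

*1.1.3. Dynamics and Equilibria.* The proof of the main theorem consists of Lemmas 3.2, 4.2, and 4.3 and Section 4.4. For completeness we also derive two companion results of Danna et al.: the convergence of the distributed dynamics that satisfy their five conditions (Theorem 3.3), and the equivalence of UMMF flows and equilibria (Theorem 4.4). The main theorem uses neither.

### 1.2. Related Work

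The fairness notion, the algorithms, and the statements of all three theorems are due to Danna et al. [2017]. Theirs is the only earlier proof of the main theorem that we know of, and we keep three of its ideas. The first is that the open paths of a commodity all regain their previous flow at the same moment (their Lemma 4.4). The second is that losses on a saturated edge are matched by gains on that edge (their Theorem 4.6). The third is that the resulting charges grow geometrically with the rank (their Theorem 3.1). We prove everything that we use.

Our potential is a weighted sum of sorted values, which is a familiar device. Such sums are the ordered weighted averages of Yager [1988], and Ogryczak and Śliwiński [2003] treat them through sums of the $r$ smallest values. The closest use is by Hendrickx and Tsitsiklis [2013], who prove that cut-balanced consensus systems converge by showing that geometrically weighted sums of sorted coordinates are monotone.

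Namyar et al. [2024] use a geometrically weighted sum of sorted rates as an objective for max-min fairness. They also study an adaptive waterfiller related to IEWF, and show that its limit satisfies a bottleneck condition if the limit exists. That algorithm does not rescale the splits within an iteration, and we make no claim about it.

## 2. FLOWS AND UPWARD MAX-MIN FAIRNESS

The network is a finite directed graph with $m$ edges and capacities $c(e)>0$. There are $k$ commodities. Commodity $j$ has a nonempty set $P_j$ of simple paths from its source to its destination, each with at least one edge. Let $P$ be the disjoint union of these sets, so a route available to two commodities counts as two paths.

A *flow* is a function $f:P\to\mathbb{R}_{\ge 0}$. The *value* of commodity $j$ is $v_j(f)=\sum_{p\in P_j}f(p)$. The flow is *feasible* if $\sum_{p\ni e}f(p)\le c(e)$ for every edge $e$, and it *saturates* $e$ if equality holds. The feasible flows form a compact set.

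*Definition 2.1 (UMMF).* A feasible flow $f$ is *upward max-min fair* if, for every commodity $i$, each path $p\in P_i$ contains a saturated edge $e$ such that every commodity $j$ with positive flow through $e$ has $v_j(f)\le v_i(f)$.

Equivalently, each path of $i$ still contains a saturated edge after we delete the commodities of value larger than $v_i(f)$.

## 3. A POTENTIAL FOR LEXICOGRAPHIC INCREASE

### 3.1. Overview and Definitions

The processes that we consider take flow from large commodities only in order to give flow to smaller ones, although they may take much more than they give. We capture this by an inequality between consecutive flows.

Let $S_r(f)$ be the sum of the $r$ smallest values of $f$, that is,

$$S_r(f)=\min_{A\subseteq\{1,\dots,k\},\ |A|=r}\ \sum_{j\in A}v_j(f).$$

This function is nondecreasing in each $f(p)$. Writing $a^+=\max\{a,0\}$, we also define

$$\operatorname{gain}(f,g)=\sum_{p\in P}\bigl(g(p)-f(p)\bigr)^+ .$$

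*Definition 3.1.* Let $K\ge1$. A pair $(f,g)$ of feasible flows is *$K$-compensated* if there are numbers $G_1,\dots,G_{k+1}$, with $G_1=0$ and $G_{k+1}=\operatorname{gain}(f,g)$, such that

$$S_r(g)-S_r(f)\ \ge\ G_{r+1}-K\,G_r\qquad(1\le r\le k).\tag{1}$$

### 3.2. Compensated Sequences Converge

**LEMMA 3.2.** *Fix $K\ge1$, and let $f^1,f^2,\dots$ be feasible flows such that every pair $(f^n,f^{n+1})$ is $K$-compensated. Then $f^n$ converges to a feasible flow.*

**PROOF.** Let $\Phi(f)=\sum_{r=1}^kK^{k-r}S_r(f)$. Multiply (1) by $K^{k-r}$ and sum over $r$. The right-hand side telescopes, and we get

$$\Phi(f^{n+1})-\Phi(f^n)\ \ge\ \operatorname{gain}(f^n,f^{n+1}).$$

Since $\Phi$ is bounded on feasible flows, the increases of each sequence $f^n(p)$ have a finite sum. Since $f^n(p)\ge0$, so do its decreases. Hence $f^n(p)$ converges. The limit is feasible because the set of feasible flows is closed. $\square$

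### 3.3. From Compensated Sequences to Dynamics

This subsection is not used in Section 4. A *step for commodity $i$* replaces a feasible flow $f$ by a feasible flow $g$ with $\Delta=v_i(g)-v_i(f)>0$, subject to the following conditions.

- **(D1)** No path of $i$ loses flow, and no other path gains flow.
- **(D2)** Every commodity $j$ that loses flow has $v_j(g)\ge v_i(g)$.
- **(D3)** No commodity loses more than $m\Delta$.

A *dynamic* starts from a feasible flow and makes steps as long as the flow is not UMMF. Its schedule obeys two more conditions.

- **(D4)** Whenever a step for $i$ is possible, after finitely many steps either one is made for $i$ or none is possible for $i$.
- **(D5)** For a fixed $\zeta>0$, each step achieves at least $\zeta$ times the increase of any step then possible for the same commodity.

**THEOREM 3.3** [Danna et al. 2017]. *A dynamic that satisfies (D1)–(D5) either stops at a UMMF flow or converges to one.*

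**PROOF.** We may assume that the run $f^1,f^2,\dots$ is infinite. Consider a step for $i$ from $f$ to $g$. Sort the commodities by their values in $g$, placing $i$ first among equals, and let $\rho$ be the position of $i$. By (D1) and (D2), the commodities before $i$ are unchanged.

The difference $S_r(g)-S_r(f)$ is at least the total change in value of the first $r$ commodities. This change is $0$ for $r<\rho$, is $\Delta$ for $r=\rho$, and is at least $\Delta-km\Delta$ for $r>\rho$. So (1) holds with $K=km$, where $G_r=0$ for $r\le\rho$ and $G_r=\Delta$ for $r>\rho$. By Lemma 3.2, the run has a feasible limit $f^*$.

The rest follows the argument of Danna et al. Suppose that $p\in P_i$ violates Definition 2.1 in $f^*$, and let $J=\{j: v_j(f^*)>v_i(f^*)\}$. Then there is an $\epsilon>0$ such that, for all large $n$, the commodities outside $J$ use less than $c(e)-\epsilon$ of each edge $e\in p$, and $v_j(f^n)>v_i(f^n)+(m+1)\epsilon$ for all $j\in J$.

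Add $\epsilon$ to $f^n(p)$, and on each edge of $p$ in turn remove any overload from paths of commodities in $J$. No commodity loses more than $m\epsilon$, so this is a valid step. By (D4) and (D5), infinitely many steps of the run raise $v_i$ by at least $\zeta\epsilon$, which contradicts convergence. $\square$

## 4. ITERATIVE EXHAUSTIVE WATERFILL

### 4.1. The Algorithm

An iteration receives *splits* $\lambda(p)\ge0$, with $\sum_{p\in P_j}\lambda(p)=1$ for every $j$. It builds a flow $x_t$ continuously in time $t$, starting from $x_0=0$. A path is *closed* at time $t$ if it contains an edge saturated by $x_t$, and *open* otherwise. The flow on a closed path does not change.

A commodity that has an open path grows at rate $1$. It divides this growth among its open paths in proportion to their splits, or equally if all of these splits are zero. The iteration ends when every path is closed. This happens in finite time, and the rates change at most $m$ times.

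Let $g$ be the final flow, and put $x_t=g$ after the iteration ends. Let $\tau(p)$ be the time at which $p$ closes. The flows $x_t$ are feasible and nondecreasing in $t$, and

$$v_j(x_t)=\min\{t,v_j(g)\},\qquad v_j(g)=\max_{p\in P_j}\tau(p)>0.\tag{2}$$

The *splits of a flow* $f$ whose values are all positive are $\lambda(p)=f(p)/v_j(f)$, for $p\in P_j$. IEWF obtains $f^1$ by an iteration with arbitrary initial splits, and $f^{n+1}$ by an iteration with the splits of $f^n$.

**THEOREM 4.1** [Danna et al. 2017]. *For every network as in Section 2 and every choice of initial splits, the flows $f^1,f^2,\dots$ of IEWF converge on every path, and their limit is UMMF.*

The proof has three steps.

1. We describe how one commodity grows during an iteration (Section 4.2).
2. We show that consecutive flows are $m$-compensated (Section 4.3).
3. We take the limit of the closing times (Section 4.4).

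In the first two steps we fix a feasible flow $f$ with positive values, and $x_t$, $\tau$, and $g$ refer to the iteration with the splits of $f$.

### 4.2. One Commodity in One Iteration

As long as one of its paths with a positive split is open, a commodity sends a common multiple of $f$ on all its open paths. We need two consequences of this fact.

**LEMMA 4.2.** *The following hold for every commodity $j$.*

*(a) There is a time $z_j\le v_j(g)$ such that $x_{z_j}(p)\le f(p)$ for all $p\in P_j$, with equality if $p$ is open at time $z_j$.*

*(b) If $q\in P_j$ and $f(q)>0$, then*

$$\tau(q)=\sum_{p\in P_j}\min\Bigl\{\frac{g(q)}{f(q)}\,f(p),\ g(p)\Bigr\}.\tag{3}$$

**PROOF.** Let $T=\max\{\tau(p):p\in P_j,\ f(p)>0\}$, so $T\le v_j(g)$. At a time $s<T$, an open path $p\in P_j$ grows at rate $f(p)/W(s)$, where $W(s)>0$ is the sum of $f$ over the open paths of $P_j$. Put $\alpha(t)=\int_0^t ds/W(s)$. This function is continuous and increasing on $[0,T]$, and

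$$x_t(p)=\alpha(t)f(p)\qquad\text{for } p\in P_j,\ t\le\min\{\tau(p),T\}.\tag{4}$$

Once $p$ closes, its flow stays at its final value $g(p)$. Therefore

$$x_t(p)=\min\{\alpha(t)f(p),\ g(p)\}\qquad\text{for } p\in P_j,\ t\le T.\tag{5}$$

For (a), let $z_j$ be the last time in $[0,T]$ at which $\alpha\le1$. By (5), $x_{z_j}\le f$ on $P_j$, and equality is automatic where $f(p)=0$. If $f(p)>0$ and $p$ is open at $z_j$, then $z_j<T$. Hence $\alpha(z_j)=1$, and (4) gives equality.

For (b), Equation (4) gives $\alpha(\tau(q))=g(q)/f(q)$. Sum (5) over $P_j$ at $t=\tau(q)$. By (2), the left-hand side is $\tau(q)$. $\square$

### 4.3. Convergence of IEWF

We order the commodities by the times $z_j$, rather than by their old or new values. This one order determines which commodities are the smallest at each of these times, which have already gained flow, and which have suffered all their losses.

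**LEMMA 4.3.** *The pair $(f,g)$ is $m$-compensated.*

**PROOF.** Number the commodities so that $z_1\le\dots\le z_k$, and let $z_{k+1}$ be the time at which the iteration ends. Put

$$G_r=\operatorname{gain}(f,x_{z_r}).$$

Then $G_{k+1}=\operatorname{gain}(f,g)$. By Lemma 4.2(a), $x_t\le f$ on $P_j$ whenever $t\le z_j$. In particular, $G_1=0$.

Fix $r\le k$, and write $x=x_{z_r}$, $y=x_{z_{r+1}}$, and $Q=P_1\cup\dots\cup P_r$. By (2), no value in $y$ exceeds $z_{r+1}$. Every commodity $j>r$ has exactly this value, because $z_{r+1}\le z_j\le v_j(g)$. So the first $r$ commodities have the $r$ smallest values in $y$, and

$$S_r(g)\ \ge\ S_r(y)=\sum_{p\in Q}y(p).$$

Also $S_r(f)\le\sum_{p\in Q}f(p)$ by the definition of $S_r$. Subtracting, we get

$$
\begin{aligned}
S_r(g)-S_r(f)&\ \ge\ \sum_{p\in Q}\bigl(y(p)-f(p)\bigr)^+-\sum_{p\in Q}\bigl(f(p)-y(p)\bigr)^+\\
&\ \ge\ G_{r+1}-\sum_{p\in Q}\bigl(f(p)-x(p)\bigr)^+,
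\end{aligned}\tag{6}
$$

where the second line uses $y\le f$ outside $Q$ and $y\ge x$.

It remains to bound the last sum by $mG_r$. Suppose that $p\in P_j$, with $j\le r$, contributes to it. Then $x_{z_j}(p)\le x(p)<f(p)$, so by Lemma 4.2(a) the path $p$ is closed at time $z_j\le z_r$. Thus $p$ contains an edge saturated by $x$.

For any edge $e$ saturated by $x$, the feasibility of $f$ gives $\sum_{p\ni e}f(p)\le c(e)=\sum_{p\ni e}x(p)$. Hence

$$\sum_{p\ni e}\bigl(f(p)-x(p)\bigr)^+\ \le\ \sum_{p\ni e}\bigl(x(p)-f(p)\bigr)^+\ \le\ G_r.$$

There are at most $m$ such edges, so the last sum in (6) is at most $mG_r$. $\square$

### 4.4. The Limit of IEWF Is Upward Max-Min Fair

The flow $g$ need not depend continuously on $f$. However, the right-hand side of (3) is continuous in the *pair* $(f,g)$ wherever $f(q)>0$, and this is all we need.

**PROOF OF THEOREM 4.1.** By Lemmas 4.3 and 3.2, $f^n$ converges to a feasible flow $f^*$. Let $\tau_n$ denote the closing times in the iteration that takes $f^n$ to $f^{n+1}$. If $q\in P_j$ and $f^*(q)>0$, then (3) applies to $(f^n,f^{n+1})$ for all large $n$. Both flows tend to $f^*$, so

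$$\tau_n(q)\ \longrightarrow\ v_j(f^*).\tag{7}$$

Now fix any path $p\in P_i$. In each iteration, some edge of $p$ is saturated at time $\tau_n(p)$. Choose an edge $e$ for which this happens for infinitely many $n$, and consider only these $n$. Each such $f^{n+1}$ saturates $e$, and hence so does $f^*$.

Let $q\in P_j$ be a path through $e$ with $f^*(q)>0$. It is closed once $e$ is saturated, so by (2),

$$\tau_n(q)\ \le\ \tau_n(p)\ \le\ v_i(f^{n+1}).$$

Taking the limit and using (7), we get $v_j(f^*)\le v_i(f^*)$. So $e$ is the edge that Definition 2.1 requires for $p$. $\square$

### 4.5. Equilibrium Flows

Danna et al. also state their result in terms of equilibria. A feasible flow $f$ with positive values is *Equilibrium Max-Min Fair* (EMMF) if the iteration with the splits of $f$ satisfies $\tau(p)\le v_j(f)$ for all $j$ and $p\in P_j$, with equality whenever $f(p)>0$. The next theorem shows that the limit in Theorem 4.1 has this property too.

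**THEOREM 4.4** [Danna et al. 2017]. *The UMMF flows are exactly the EMMF flows, and each is reproduced by an iteration with its own splits.*

**PROOF.** Let $f$ be EMMF. The paths of $j$ with positive splits stay open until time $v_j(f)$, and at that time all paths of $j$ are closed. So the iteration returns $\lambda(p)v_j(f)=f(p)$ on each $p\in P_j$. IEWF started from these splits therefore produces the constant sequence $f$, which is UMMF by Theorem 4.1.

Conversely, let $f$ be UMMF. Its values are positive, since the edge in Definition 2.1 carries positive flow. For $p\in P_j$ put $y_t(p)=f(p)\min\{1,t/v_j(f)\}$, so that $y_t\le f$.

If $t<v_j(f)$ and $f(p)>0$, then $y_t(p)<f(p)$, so $y_t$ saturates no edge of $p$. If $t\ge v_j(f)$, then $y_t$ agrees with $f$ on all commodities of value at most $v_j(f)$, so it saturates an edge of every path in $P_j$. Thus $y_t$ obeys the rules of the iteration with the splits of $f$. These rules determine the run, so $x_t=y_t$, and the closing times are as required. $\square$
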